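# The cost of an asymmetric prior in Single-Topic and LDA topic reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Chierichetti, Panconesi and Vattani identified $K$ words per document as the threshold for reconstructing $K$ topics under Latent Dirichlet Allocation (LDA) with a symmetric prior. We determine how far this result extends. For adversarial topics and a known total Dirichlet concentration, we find the minimax transportation error for every prior or set of candidate priors, every document length $\ell$, and every corpus size $n$. The answer is an explicit function of the signed partial sums of the prior weights. It is tight up to factors that depend on $K$, $\ell$, the vocabulary size and the concentration, but not on the weights or on $n$.

In particular, $K$ words suffice for no prior except the symmetric one. If the weights are at a small distance $\eta$ from uniform and $K\le \ell\le 2K-2$, an error of order $\eta^{1/(2K-1-\ell)}$ remains even with infinitely many documents. With longer documents, the error passes through $K$ different rates as the corpus grows. We also characterize the document length that each known prior requires, and show that it is NP-hard to approximate within any constant factor smaller than 2.

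## 1 Introduction

We study how the difficulty of topic reconstruction depends on the popularity of the topics. There are $K$ hidden topics $p_1,\dots,p_K$, each a distribution over $m$ words, and topic $k$ has a weight $\theta_k$. In the Single-Topic model, all $\ell$ words of a document come from one topic, which is $p_k$ with probability $\theta_k$. In LDA [1], they come from a mixture of the topics whose proportions are Dirichlet with parameter $a\theta$. Throughout, the concentration $a$ is known and the topics are adversarial.

Chierichetti, Panconesi and Vattani [2] proved that the two models are equivalent when $\theta$ is uniform. They deduced that $\ell\ge K$ is then necessary for identifiability, and that it is sufficient for two-word vocabularies and for random topics. They also found that the Single-Topic model with known weights proportional to $(1,2,\dots,2)$ needs $\ell\ge 2K-1$. So two known weight vectors can behave very differently. Does the bound $K$ survive for other priors, at least approximately when they are almost symmetric? Which feature of the weights decides?

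The feature turns out to be a walk. Start at 0, and use every weight once as a step up and once as a step down, in any order. The topics are identifiable exactly when no such walk visits $\ell+1$ positions of alternating signs. Our main result, Theorem 4, is quantitative. Take $R\le\ell$ alternating positions and uncover them one by one, each next to those already uncovered. Let $t_j$ be the smallest absolute value among the first $j$. Then every algorithm that sees $n$ documents has worst-case error at least of order

$$n^{-1/(2R)}\;t_2^{1/2}\;t_3^{1/6}\cdots t_R^{1/(R(R-1))}.$$

For $R=\ell+1$ the same holds with $t_R$ in place of $n^{-1/2}$. The largest of these lower bounds is attained by an estimator, which we do not claim to be efficient.

The constants in this result do not depend on the weights, so it also describes what happens as symmetry is lost. Suppose that the weights are at distance $\eta\le 1/(4K^2)$ from uniform. Documents of length $K$ then leave an error of order $\eta^{1/(K-1)}$, however many there are. For $\ell\ge 2K-1$ the error has order

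$$\max_{1\le k\le K}\ \eta^{1/k}\,(\eta\sqrt n)^{-1/(2K-k)}.$$

For small $\eta$, each of these $K$ terms is the largest for some corpus sizes. The orders are the same whether the algorithm knows the weights exactly or knows only $\eta$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the main theorem. Section 5 constructs the hard instances, and Section 6 shows that there are no harder ones. Section 7 treats nearly symmetric priors and Section 8 treats the required document length. Appendix A transfers the result to Gaussian location mixtures.

## 2 Related Work

When the weights are unknown, $2K-1$ words are necessary and sufficient in the Single-Topic model [12, 13]. Do, Chakraborty, Terhorst and Nguyen [3] proved the equivalence with LDA for asymmetric priors of known concentration, and we use their version of it. Nguyen and Ho [11] showed that $2K$ words are necessary and sufficient when the concentration is unknown too, and found rates in terms of the separation of the topics. Wang [14] studied a known prior, with rates expressed through an order of degeneracy of the true topics.

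In mixture estimation, the worst-case rates are known at the two extremes. With unconstrained weights the rate is $n^{-1/(4K-2)}$, by Heinrich and Kahn [6]; Wu and Yang [15] obtained it from a moment comparison inequality. With uniform weights it is $n^{-1/(2K)}$, by Hundrieser, Manole, Litskevich and Munk [7]. Manole and Ho [10] showed that equal and unequal known weights give different rates for two Gaussian components. Our Theorems 7 and 8 form a two-sided moment comparison inequality for every constraint on the weights, with the two extremes as special cases. We know of no earlier result that gives the rate for all known weight vectors, or bounds that are tight uniformly in the weights.

Several of our tools are old. Bounding the number of equal moments by a count of sign changes is classical [8]. It is also known that $K$ moments suffice when one is told both the weights and their *order* along the line (see Kostov [9]). The difficulty here comes from not knowing that order. Lemma 5 amounts to prescribing the residues of a real rational differential with a single zero. Gendron and Tahar [5] study that problem over the complex numbers, and we claim no novelty for the lemma. Reducing to one dimension by a projection is standard [4, 12]. The main new ingredients are the estimates in Lemma 6 and Theorem 8.

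## 3 Preliminaries

Fix $K,m\ge2$ and $\ell\ge1$. A *weight vector* is a vector of $K$ positive numbers that sum to 1. The algorithm is given a nonempty set $\Theta$ of weight vectors that contains the true one. A known prior corresponds to $\Theta=\{\theta\}$.

The object to be reconstructed is the *topic measure* $\mu$, which puts mass $\theta_k$ at $p_k$ for each $k$. Let $\mathcal M(\Theta)$ be the set of topic measures with $\theta\in\Theta$ and arbitrary topics. Topics may coincide, although our lower bounds use only distinct ones.

### 3.1 Notation

The Single-Topic distribution on documents $d\in[m]^\ell$ is

$$\mathcal S^\mu_\ell(d)=\sum_{k}\theta_k\prod_{j=1}^{\ell}p_k(d(j)).$$

For $a>0$, let $\mathcal D^{\mu,a}_\ell$ be the LDA distribution with Dirichlet parameter $a\theta$. We put $\mathcal D_\ell^{\mu,0}=\mathcal S^\mu_\ell$, so that each statement covers both models. The LDA model of [2] has uniform $\theta$ and $a=K\alpha$.

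Errors are measured by the transportation distance $W$, with cost $|p-q|_1$ between topics. The minimax error is

$$\mathrm{Err}_\ell(\Theta,n)=\inf_{\hat\mu}\ \sup_{\mu\in\mathcal M(\Theta)}E\,[W(\hat\mu,\mu)],$$

where $\hat\mu$ is computed from $n$ independent samples of $\mathcal D_\ell^{\mu,a}$. For $n=\infty$, the estimator is given $\mathcal D_\ell^{\mu,a}$ itself and we read $n^{-1/2}$ as 0. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $K,\ell,m,a$.

A *coin measure* is a measure on $[0,1]$ with $K$ atoms, possibly coinciding, whose masses form a weight vector. We write $M_j(\mu)$ for its $j$th moment, and use the cost $|x-y|$ in $W$. If $H$ is the difference of the distribution functions of two coin measures $\mu$ and $\nu$, then

$$W(\mu,\nu)=\|H\|_1,\qquad M_j(\mu)-M_j(\nu)=-j\int_0^1H(x)\,x^{j-1}\,dx\quad(j\ge1). \tag{1}$$

### 3.2 Two useful facts

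The first fact is the quantitative, asymmetric form of the reduction of [2].

**Lemma 1** ([3, Theorem 1 and Proposition 1]). *The distribution $\mathcal D_\ell^{\mu,a}$ depends on the topics and weights only through $\mu$. There is $C=C(\ell,a)$ such that all topic measures $\mu,\nu$ satisfy*

$$C^{-1}\,|\mathcal S_\ell^\mu-\mathcal S_\ell^\nu|_1\le|\mathcal D_\ell^{\mu,a}-\mathcal D_\ell^{\nu,a}|_1\le C\,|\mathcal S_\ell^\mu-\mathcal S_\ell^\nu|_1 .$$

**Observation 2.** *Let $H$ be a step function on $[0,1]$ with $\|H\|_1>0$ that is orthogonal to all polynomials of degree at most $R-2$. Then $H$ changes sign at least $R-1$ times.*

*Proof.* Otherwise, take a polynomial $\pi$ of degree at most $R-2$ with one simple root at each sign change and no other roots. Then $H\pi$ has constant sign, so $\int H\pi\neq0$. □

## 4 The Error of Topic Reconstruction

We now define the quantity that governs the error.

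**Definition 3.** *A* walk *of a pair of weight vectors $(\theta,\theta')$ is the sequence of partial sums $w_1,\dots,w_{2K-1}$ of some ordering of the $2K$ steps $\theta_1,\dots,\theta_K,-\theta'_1,\dots,-\theta'_K$. A* zigzag *is a subsequence $s_1,\dots,s_R$ of a walk whose terms are nonzero and alternate in sign.*

*A* chain *$Z$ of length $R$ is such a zigzag together with blocks $B_1\subset B_2\subset\dots\subset B_R=[R]$, where $B_j$ consists of $j$ consecutive integers. Its* levels *and its* amplitude *are*

$$t_j=\min_{i\in B_j}|s_i|,\qquad \Lambda(Z)=\prod_{j=2}^R t_j^{1/(j(j-1))}.$$

*For $\delta\ge0$, its* value *is*

$$\mathrm{val}_{\ell,\delta}(Z)=\begin{cases}\delta^{1/R}\,\Lambda(Z)&\text{if }R\le\ell,\\[2pt] t_R^{1/R}\,\Lambda(Z)&\text{if }R=\ell+1.\end{cases}$$

*Finally, $\Omega_\ell(\Theta,\delta)$ is the supremum of the values of the chains of length at most $\ell+1$, over all pairs $(\theta,\theta')\in\Theta^2$.*

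For example, let $\theta=(b,1-b)$ with $b<1/2$. Up to sign, the only zigzag of length 3 is $b,\,2b-1,\,b$, and

$$\Omega_3(\{\theta\},\delta)=\max\left\{\delta,\ (b\delta)^{1/2},\ \delta^{1/3}\min(b,1-2b)^{2/3}\right\}.$$

Directly from the definition, for every $c\ge0$,

$$\min(1,c)\,\Omega_\ell(\Theta,\delta)\le\Omega_\ell(\Theta,c\delta)\le\max(1,c)\,\Omega_\ell(\Theta,\delta). \tag{2}$$

**Theorem 4** (Main Theorem). *Let $K,m\ge2$ and $\ell\ge1$, and let $a\ge0$ be known. For every nonempty set $\Theta$ of weight vectors and every $n\in\{1,2,\dots,\infty\}$,*

$$\mathrm{Err}_\ell(\Theta,n)\asymp\Omega_\ell(\Theta,n^{-1/2}).$$

*The implied constants depend only on $K,\ell,m,a$. The lower bound holds even if the $K$ topics are required to be distinct.*

We first prove both bounds for coin measures, and then complete the proof in Section 6.2.

## 5 An Extremal Construction

We turn each chain into two coin measures that are far apart but have almost the same moments. The first step is to find a step function with prescribed values and many vanishing moments.

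**Lemma 5.** *Let $s_1,\dots,s_R$ be nonzero and alternate in sign. There are $0=x_0<x_1<\dots<x_R=1$ such that the function $H$ equal to $s_i$ on $(x_{i-1},x_i)$ is orthogonal to all polynomials of degree at most $R-2$.*

*Proof.* Put $s_0=s_{R+1}=0$ and $c_i=s_{i+1}-s_i$ for $0\le i\le R$. For every smooth $g$,

$$\sum_{i=0}^Rc_i\,g(x_i)=-\int_0^1Hg' . \tag{3}$$

So the requirement is

$$\sum_{i=0}^Rc_i\,x_i^j=0\qquad(1\le j\le R-1). \tag{4}$$

Fix the sign of $s_1$. The admissible vectors $s$ then form an open orthant. Let $U$ be the set of those for which a solution exists. We show that $U$ is nonempty, open and closed in the orthant.

Take any increasing $x_i$, let $P(z)=\prod_{i=0}^R(z-x_i)$, and put $c_i=1/P'(x_i)$. By Lagrange interpolation, $\sum_i c_ix_i^j=0$ for $0\le j\le R-1$. By Observation 2, the partial sums $s_i=c_0+\dots+c_{i-1}$ alternate in sign. Hence $s$ or $-s$ belongs to $U$.

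The Jacobian of (4) with respect to $x_1,\dots,x_{R-1}$ has entries $jc_ix_i^{j-1}$. It is a Vandermonde matrix with rows and columns scaled by nonzero numbers. So $U$ is open, by the implicit function theorem.

Finally, suppose that vectors of $U$ converge to a point $s$ of the orthant. Along a subsequence their breakpoints converge too. The limit function is nonzero almost everywhere and satisfies the orthogonality conditions. By Observation 2 it has $R-1$ sign changes, so none of its $R$ intervals has collapsed. Thus $s\in U$. □

With $P(z)=\prod_{i=0}^R(z-x_i)$, equation (4) and $\sum_ic_i=0$ give

$$G(z):=\sum_{i=0}^R\frac{c_i}{z-x_i}=\frac{\pm\gamma}{P(z)} \tag{5}$$

for some $\gamma>0$. Indeed, $GP$ is a nonzero polynomial and $G(z)=O(z^{-R-1})$ at infinity. The number $\gamma=|\sum_ic_ix_i^R|$ measures the first moment that does not vanish. We have no formula for the breakpoints, but the next lemma does not need one.

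**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Let $Z$ be a chain of length $R$, and let $H$ and $\gamma$ be obtained from its zigzag as above. Then*

$$t_R\le(2R+1)^{R+1}\gamma\qquad\text{and}\qquad\|H\|_1\ge C_0^{-R}\,\gamma^{1/R}\,\Lambda(Z).$$

*Proof.* Let $J_j=\bigcup_{i\in B_j}[x_{i-1},x_i]$, and let $\rho_j$ be the length of this interval. Fix $\xi\in J_1$ and define

$$Q(r)=\prod_{i=0}^R\max(r,|\xi-x_i|),\qquad T_j=\frac{\gamma\,\rho_j}{Q(\rho_j)} .$$

Since $\rho_R=1$, we have $T_R=\gamma$. We prove three inequalities about the $T_j$.

First, (3) gives $G(z)=-\int H(x)(z-x)^{-2}dx$. At $z=\xi+\mathrm i\rho_1$ this yields $\gamma/|P(z)|\le\|H\|_1/\rho_1^2$. Also $|P(z)|\le2^{(R+1)/2}Q(\rho_1)$. Therefore

$$\rho_1T_1\le2^R\,\|H\|_1. \tag{6}$$

Second, $J_j$ contains $j+1$ breakpoints, all within $\rho_j$ of $\xi$. Hence $Q(\rho_{j+1})/Q(\rho_j)\ge(\rho_{j+1}/\rho_j)^{j+1}$, that is, $\rho_j^jT_j\ge\rho_{j+1}^jT_{j+1}$. Taking $j$th roots,

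$$\rho_jT_j^{1/j}\ \ge\ \rho_{j+1}T_{j+1}^{1/(j+1)}\cdot T_{j+1}^{1/(j(j+1))}.$$

Applying this for $j=1,\dots,R-1$ gives

$$\rho_1T_1\ge\gamma^{1/R}\prod_{j=2}^RT_j^{1/(j(j-1))}. \tag{7}$$

Third, we claim that

$$t_j\le(2j+1)^{R+1}\,T_j. \tag{8}$$

Let $[x_{i-1},x_i]$ be the longest of the $j$ intervals that make up $J_j$. Call its length $\lambda$ and its midpoint $\zeta$, so that $\rho_j/j\le\lambda\le\rho_j$. The residues of $G$ to the left of $\zeta$ sum to $s_i$, and $G(z)=O(z^{-2})$. By the residue theorem,

$$s_i=\frac1{2\pi}\int_{-\infty}^\infty G(\zeta+\mathrm iy)\,dy.$$

As we move from $\zeta$ to $\zeta+\mathrm iy$, no factor of $|P|$ decreases. The two factors belonging to $x_{i-1}$ and $x_i$ together grow by a factor of $1+4y^2/\lambda^2$. So

$$t_j\le|s_i|\le\frac{\gamma}{2\pi|P(\zeta)|}\int_{-\infty}^\infty\frac{dy}{1+4y^2/\lambda^2}=\frac{\gamma\lambda}{4|P(\zeta)|}.$$

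Every breakpoint $x_k$ satisfies $|\zeta-x_k|\ge\rho_j/(2j)$, and hence

$$\max(\rho_j,|\xi-x_k|)\le\rho_j+|\zeta-x_k|\le(2j+1)\,|\zeta-x_k|.$$

Thus $Q(\rho_j)\le(2j+1)^{R+1}|P(\zeta)|$, which proves (8).

The first claim of the lemma is (8) with $j=R$. The second follows from (6), (7) and (8), because $\sum_{j\ge2}\log(2j+1)/(j(j-1))$ converges. □

We can now build the hard instances.

**Theorem 7** (Lower Bound for Coins). *Let $0\le\delta\le1$, and let $Z$ be a chain of $(\theta,\theta')$ with length at most $\ell+1$ and positive value. There are coin measures $\mu,\nu$ with weights $\theta,\theta'$, and with $2K$ distinct atoms in all, such that*

$$|M_j(\mu)-M_j(\nu)|\le\delta\quad(1\le j\le\ell),\qquad W(\mu,\nu)\ge2^{-O(K)}\,\mathrm{val}_{\ell,\delta}(Z).$$

*Proof.* Let $R$ be the length of $Z$. Put $\delta^*=\delta$ if $R\le\ell$, and $\delta^*=t_R$ otherwise.

We may assume that $\delta^*\le t_R$. Indeed, if $2\le R\le\ell$ and $t_R<\delta$, restricting the chain to $B_{R-1}$ increases its value. If the length reaches 1, the value is $\delta$. We can then use the position $w_K=1$ of a walk that takes all its upward steps first.

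Let the zigzag be $s_r=w_{i_r}$ with $i_1<\dots<i_R$, and put $i_0=0$ and $i_{R+1}=2K$. Take $x_r$, $H$ and $\gamma$ from Lemma 5 and (5), and set

$$\sigma=\tfrac12\min\{1,(\delta^*/\gamma)^{1/R}\}.$$

For $0\le r\le R$, place at the point $\sigma x_r$ all the steps whose index lies in $(i_r,i_{r+1}]$. The upward steps are the atoms of $\mu$ and the downward steps are the atoms of $\nu$. Then $\mu-\nu$ has mass $c_r$ at $\sigma x_r$. By (1) and Lemma 6,

$$W(\mu,\nu)=\sigma\|H\|_1\ge\tfrac12C_0^{-R}\min(\gamma,\delta^*)^{1/R}\Lambda(Z)\ge\frac{C_0^{-R}}{2(2R+1)^2}\,\mathrm{val}_{\ell,\delta}(Z).$$

By (4), the moments of order less than $R$ agree. Now let $j\ge R$. Expanding (5) at infinity shows that $\sum_rc_rx_r^j$ is $\pm\gamma$ times the sum of all monomials of degree $j-R$ in $x_0,\dots,x_R$. There are $\binom jR<2^j$ such monomials, so

$$|M_j(\mu)-M_j(\nu)|<(2\sigma)^j\gamma\le\delta^*\qquad\text{for all }j\ge R. \tag{9}$$

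This gives the moment condition both when $R\le\ell$ and when $R=\ell+1$.

It remains to separate the atoms. Move the atom of the $k$th step to the right by $k\varepsilon$. The Jacobian in the proof of Lemma 5 is invertible. So for small $\varepsilon>0$ we can adjust $x_1,\dots,x_{R-1}$ by $O(\varepsilon)$ to make the moments of order less than $R$ agree again. All $2K$ atoms are now distinct and lie in $[0,1]$. For small $\varepsilon$, the strict inequalities (9) with $j\le\ell$ persist, and $W(\mu,\nu)$ loses at most a factor of 2. □

## 6 Tightness of the Construction

### 6.1 Coin measures

We now go in the opposite direction, and extract a chain of large value from any two measures with close moments. The proof grows a test polynomial outward from the place where the measures differ most. Whenever the polynomial disagrees significantly in sign with $H$, we give it a new root, and the chain gains a term.

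**Theorem 8** (Upper Bound for Coins). *Let $\delta\ge0$, and let $\mu,\nu$ be coin measures with weights in $\Theta$ such that $|M_j(\mu)-M_j(\nu)|\le\delta$ for $1\le j\le\ell$. Then*

$$W(\mu,\nu)\le2^{O(K)}\,\Omega_\ell(\Theta,\delta).$$

*Proof.* Assume $\mu\ne\nu$ and put $N=2K-1$. Sorting the $2K$ atoms, with ties broken arbitrarily, gives a walk. The function $H$ of (1) equals $w_i$ between the $i$th and the $(i+1)$st atom, and vanishes elsewhere. We call the closed intervals of positive length between consecutive atoms *pieces*, and write $H_I$ for the value of $H$ on the piece $I$.

Translate the line so that the piece maximizing $|H_I|\cdot|I|$ is $[-\lambda,\lambda]$. Exchanging $\mu$ and $\nu$ if necessary, we may assume that its value $h$ is positive. Put

$$\tau=\frac{h\lambda}{N4^N},\qquad\text{so that}\qquad W(\mu,\nu)\le2Nh\lambda=2N^24^N\tau .$$

*The procedure.* Start with $\pi_1=1$ and $\rho_0=\lambda$. Given $\pi_j$ and $\rho_{j-1}$, an *obstacle* is a piece $I$ together with a point $y\in I$ such that

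$$|y|\ge\rho_{j-1}\qquad\text{and}\qquad H_I\,\pi_j(y)\,|y|\le-\tau .$$

If $j=\ell+1$ or there is no obstacle, stop and put $R=j$. Otherwise choose an obstacle $(I_j,y_j)$ with $|y_j|$ minimal, which exists by compactness, and set

$$\rho_j=|y_j|,\qquad\pi_{j+1}(x)=\pi_j(x)\,(1-x/y_j).$$

*The chain.* Suppose that $y_j>0$ and that $e$ of the earlier roots are positive. Since $\pi_j(y_j)\ne0$, the point $y_j$ lies strictly to the right of these roots. So $\pi_j(y_j)$ has sign $(-1)^e$, and $H_{I_j}$ has sign $(-1)^{e+1}$. Thus the central piece and the pieces chosen on its right appear in order and alternate in sign. The same holds on the left.

We have obtained a chain $Z$ of length $R\le N$, whose $j$th block consists of the central piece and $I_1,\dots,I_{j-1}$. To estimate its levels, define

$$A_j=\tau\rho_1\cdots\rho_{j-1}\quad(j\le R),\qquad u_j=\frac{A_j}{\rho_j^{\,j}}=\frac{A_{j+1}}{\rho_j^{\,j+1}}\quad(j<R).$$

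The $u_j$ are non-increasing, because the $\rho_j$ are non-decreasing. Since $|\pi_j(y_j)|\le\prod_{i<j}(2\rho_j/\rho_i)$, the definition of an obstacle gives $|H_{I_j}|\ge2^{1-j}u_j$. Moreover $h\ge\tau/\lambda\ge u_1$. Hence $u_j\le2^Nt_{j+1}$ for all $j<R$.

The two expressions for $u_j$ give $A_j^{1/j}=A_{j+1}^{1/(j+1)}\,u_j^{1/(j(j+1))}$. Therefore

$$\tau=A_1=A_R^{1/R}\prod_{j=1}^{R-1}u_j^{1/(j(j+1))}\le2^{N(1-1/R)}\,A_R^{1/R}\,\Lambda(Z). \tag{10}$$

It remains to bound $A_R$.

*The case $R=\ell+1$.* Since $\rho_{R-1}\le1$, we have $A_R\le u_{R-1}\le2^Nt_R$. Then (10) gives $\tau\le2^N\,\mathrm{val}_{\ell,\delta}(Z)$.

*The case $R\le\ell$.* Here $\pi_R$ has no obstacle, and we show that $\int H\pi_R\ge\tau$. On the central piece $\pi_R\ge0$, and on its middle half $\pi_R\ge2^{1-R}$. So this piece contributes at least $2^{1-R}h\lambda$.

Put $\rho_R=\infty$, and consider the part $E$ of a non-central piece $I$ that lies in $\rho_{j-1}\le|x|<\rho_j$, for some $j\le R$. On $E$, the polynomial $\pi_j$ does not change sign and $|\pi_j(x)|$ is non-decreasing in $|x|$. Also $\pi_R=\pi_j\cdot\prod_{i=j}^{R-1}(1-x/y_i)$, and on $E$ the last product lies in $[0,2^{R-j}]$.

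If $H_I\pi_j\ge0$ on $E$, the contribution of $E$ is non-negative. Otherwise $|H_I\pi_j(y)|\,|y|<\tau$ for every $y\in E$, because $E$ contains no obstacle for $\pi_j$. By monotonicity, $\int_E|H\pi_j|\le\tau$. So $E$ contributes at least $-2^{R-j}\tau$. Summing over the pieces and over $j$,

$$\int H\pi_R\ \ge\ 2^{1-R}h\lambda-N2^R\tau\ \ge\ 2^{-R}h\lambda\ \ge\ \tau .$$

Up to sign, $\rho_1\cdots\rho_{R-1}\,\pi_R$ is monic of degree $R-1\le\ell-1$. In the original coordinate its roots lie in $[0,1]$, so the absolute values of its coefficients sum to at most $2^{R-1}$. By (1),

$$A_R\le\rho_1\cdots\rho_{R-1}\int H\pi_R\le2^{R-1}\delta .$$

Now (10) gives $\tau\le2^{N+1}\,\mathrm{val}_{\ell,\delta}(Z)$.

In both cases, $W(\mu,\nu)\le4N^28^N\,\Omega_\ell(\Theta,\delta)$. □

### 6.2 General vocabularies and finite corpora

*Proof of Theorem 4.* Let $\delta=n^{-1/2}$.

*Upper bound.* We first show that all $\mu,\nu\in\mathcal M(\Theta)$ satisfy

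$$W(\mu,\nu)\lesssim\Omega_\ell\big(\Theta,\,|\mathcal S_\ell^\mu-\mathcal S_\ell^\nu|_1\big). \tag{11}$$

Let $p_k$ and $q_{k'}$ be their topics. For $v$ uniform in $[0,1]^m$ and a fixed vector $z$, the event $|v\cdot z|<|z|_\infty/(4K^2)$ has probability at most $1/(2K^2)$. By a union bound, some $v$ satisfies $|v\cdot(p_k-q_{k'})|\ge|p_k-q_{k'}|_1/(4K^2m)$ for all $k,k'$.

The map $p\mapsto v\cdot p$ sends $\mu,\nu$ to coin measures $\mu_v,\nu_v$ with the same weights, and $W(\mu,\nu)\le4K^2m\,W(\mu_v,\nu_v)$. For $j\le\ell$, the moment $M_j(\mu_v)$ is the expectation under $\mathcal S_\ell^\mu$ of $\prod_{i\le j}v_{d(i)}\in[0,1]$. So the first $\ell$ moments of $\mu_v$ and $\nu_v$ differ by at most $|\mathcal S_\ell^\mu-\mathcal S_\ell^\nu|_1$. Theorem 8 now gives (11).

If $n=\infty$, output any member of $\mathcal M(\Theta)$ with the given document distribution, and apply Lemma 1 and (11).

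If $n$ is finite, output $\hat\mu\in\mathcal M(\Theta)$ whose document distribution is closest in $\ell_1$ to the empirical one, up to an additive $\delta$. The empirical distribution has expected $\ell_1$ error at most $m^{\ell/2}\delta$. By Lemma 1, $Y=|\mathcal S_\ell^{\hat\mu}-\mathcal S_\ell^\mu|_1$ satisfies $E[Y]\lesssim\delta$. By (11) and (2),

$$E[W(\hat\mu,\mu)]\lesssim E[1+Y/\delta]\cdot\Omega_\ell(\Theta,\delta)\lesssim\Omega_\ell(\Theta,\delta).$$

*Lower bound.* Assume $\Omega_\ell(\Theta,\delta)>0$, and let $c\in(0,1]$ be a small constant. Apply Theorem 7, with $c\delta$ in place of $\delta$, to a chain whose value is at least half of $\Omega_\ell(\Theta,c\delta)$. Replace each atom $x$ by the topic

$$p(x)=\tfrac1m\left(\tfrac12+x,\ \tfrac32-x,\ 1,\dots,1\right).$$

This multiplies distances by $2/m$. By (2), we obtain $\mu,\nu\in\mathcal M(\Theta)$ with $2K$ distinct topics and $W(\mu,\nu)\gtrsim c\,\Omega_\ell(\Theta,\delta)$.

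The probability of a document under $p(x)$ is a polynomial in $x$ of degree at most $\ell$, with coefficients bounded in terms of $\ell$ and $m$. By Lemma 1, $|\mathcal D_\ell^{\mu,a}-\mathcal D_\ell^{\nu,a}|_1\lesssim c\delta$. Every document has probability at least $(2m)^{-\ell}$, so the $\chi^2$-divergence between the two distributions is $\lesssim c^2/n$.

For $c$ small enough in terms of $K,\ell,m,a$, the two corpora therefore have total variation distance at most $1/2$. When $n=\infty$ the two inputs are identical. Le Cam's two-point bound gives $\mathrm{Err}_\ell(\Theta,n)\ge W(\mu,\nu)/4$. □

## 7 Nearly Symmetric Priors

We now evaluate $\Omega$ near the uniform weight vector. The next theorem covers a single known prior as well as a whole ball of unknown ones.

**Theorem 9.** *Let $\ell\ge K$, and suppose that $\eta=\sup_{\theta\in\Theta}\max_k|\theta_k-1/K|$ satisfies $0<\eta\le1/(4K^2)$. Put $\delta=n^{-1/2}$ and*

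$$e_k=\eta^{1/k}\,(\delta/\eta)^{1/(2K-k)}\qquad(1\le k\le K).$$

*Then*

$$\mathrm{Err}_\ell(\Theta,n)\asymp\begin{cases}\eta^{1/(2K-1-\ell)}+\max\limits_{2K-\ell\le k\le K}e_k&\text{if }\ell\le2K-2,\\[4pt]\max\limits_{1\le k\le K}e_k&\text{if }\ell\ge2K-1.\end{cases}$$

*Proof.* By Theorem 4 it suffices to estimate $\Omega_\ell(\Theta,\delta)$.

*Upper bound.* Each position of a walk is within $2K\eta\le1/(2K)$ of $z/K$, where $z$ is the number of upward steps taken so far minus the number of downward ones. Call the position *small* if $z=0$. Any other position has the sign of $z$. So two non-small positions of opposite signs are at least two steps apart.

Given a chain $Z$ of length $R$, let $k$ be the largest $j$ such that $j=1$ or $B_j$ contains no small position. The first and last terms of the zigzag are at least $(R-1)+(k-1)$ steps apart, and at most $2K-2$ steps apart. Hence

$$k\le R\le2K-k.$$

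All levels are at most 1, and $t_j\le2K\eta$ for $j>k$. So $\Lambda(Z)\lesssim\eta^{1/k-1/R}$.

If $R=\ell+1$, then $k\le2K-1-\ell<R$. So $t_R\lesssim\eta$, and the value is $\lesssim\eta^{1/k}\le\eta^{1/(2K-1-\ell)}$.

If $R\le\ell$, the value is $\lesssim\eta^{1/k}(\delta/\eta)^{1/R}$. We bound this quantity in three cases.

- If $\delta\ge\eta$, it is at most $\delta^{1/k}\le\delta^{1/K}=e_K$.
- If $\delta<\eta$ and $k\ge2K-\ell$, it is at most $e_k$.
- If $\delta<\eta$ and $k\le2K-1-\ell$, it is at most $\eta^{1/k}\le\eta^{1/(2K-1-\ell)}$.

*Lower bound.* Choose $\theta\in\Theta$ whose largest entry $b$ and smallest entry $b'$ satisfy $g=b-b'\in[\eta/2,2\eta]$. Build a walk of $(\theta,\theta)$ in $K$ rounds of two steps each. The first round uses $+b'$ and $-b$. The last uses $+b$ and then $-b'$. Each other round uses $+\theta_i$ and $-\theta_i$ for one of the remaining weights.

Every round but the last ends at $-g$. The position in the middle of a round has absolute value at least $1/K-3\eta\ge1/(2K)$, and has the sign of the round's first step.

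Fix $k\in[K]$. Order the steps within the rounds so that the middle positions of rounds $k,\dots,K$ are positive, and those of rounds $1,\dots,k$ alternate. Take the first $k$ middle positions, followed by all $2(K-k)$ later positions. This is a zigzag of length $R=2K-k$. With its initial segments as blocks, $t_j\ge1/(2K)$ for $j\le k$, and $t_j\ge\eta/2$ for $j>k$.

So the amplitude is $\gtrsim\eta^{1/k-1/R}$. The value is $\gtrsim e_k$ when $k\ge2K-\ell$, and $\gtrsim\eta^{1/k}$ when $k=2K-1-\ell$. □

None of the $K$ terms can be dropped when $\ell\ge2K-1$. Writing $\delta=\eta^{1+y}$, we have $e_k=\eta^{1/k+y/(2K-k)}$. For $y>0$ the exponent is strictly convex in $k$. At $y=(2K-k_0)^2/k_0^2$ its unique minimum is at $k=k_0$. So for small $\eta$, the error decays successively like $n^{-1/(2K)},\,n^{-1/(2K+2)},\,\dots,\,n^{-1/(4K-2)}$ as the corpus grows.

## 8 Identifiability with a Known Prior

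Let $L(\theta)$ be the largest length of a zigzag of $(\theta,\theta)$.

**Corollary 10** (Identifiability Threshold). *Let $\theta$ and $a\ge0$ be known, and let $m\ge2$.*

1. *If $\ell<L(\theta)$, there are two disjoint sets of $K$ topics that induce the same distribution on documents of length $\ell$.*
2. *If $\ell\ge L(\theta)$, every topic measure is identifiable. The minimax error has order $n^{-1/(2L(\theta))}$, with constants that also depend on $\theta$.*

*Proof.* If $\ell<L(\theta)$, there is a chain of length $\ell+1$, so $\Omega_\ell(\{\theta\},0)>0$. The lower bound construction of Section 6.2, with $n=\infty$, gives the two sets. If $\ell\ge L(\theta)$, there is no such chain. Then $\Omega_\ell(\{\theta\},\delta)$ is the maximum of finitely many terms $\Lambda(Z)\,\delta^{1/R}$, in which the largest $R$ is $L(\theta)$. Apply Theorem 4. □

The two weight vectors studied in [2] are the cases $r=K$ and $r=1$ of the first item below. The last item shows that almost every known prior needs documents as long as an unknown one does.

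**Theorem 11.** *Every weight vector satisfies $K\le L(\theta)\le2K-1$. Moreover:*

1. *If $\theta$ is proportional to a vector with $r\ge1$ ones and $K-r$ twos, then $L(\theta)=2K-r$.*
2. *$L(\theta)=K$ if and only if $\theta$ is uniform.*
3. *If the smallest entry of $\theta$ occurs only once, then $L(\theta)=2K-1$.*

*Proof.* A walk has only $2K-1$ positions, which gives the upper bound. The lower bound follows from the proof of item 2. We use the following remark twice: from position 0, an unused weight can be spent on a two-step excursion to either side, which extends a zigzag by one term.

1. Rescale the weights to 1 and 2. Positions are then integers, so a walk with a zigzag of length $R$ travels a distance of at least $2R$. Every walk travels exactly $2(2K-r)$, so $R\le2K-r$. For equality, take $+1$, then $K-r$ times the pair $-2,+2$, then $-1$, and then $r-1$ excursions.

2. The uniform case is item 1 with $r=K$. If there are weights $b'<b$, the steps $+b',-b,+b,-b'$ give a zigzag of length 3 and return to 0. Adding $K-2$ excursions gives length $K+1$.

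3. Let $\theta_1<\theta_2\le\dots\le\theta_K$. Take the steps $\theta_1,-\theta_2,\theta_3,\dots,\pm\theta_K$, and then undo them in reverse order. For $i\le K$ put $h_i=(-1)^{i-1}w_i$. Then $h_1>0$, $h_2=\theta_2-\theta_1>0$, and $h_i=h_{i-2}+\theta_i-\theta_{i-1}>0$ for $i\ge3$. Since $w_{K+i}=w_{K-i}$, all $2K-1$ positions alternate. □

Answering $K$ on every input approximates $L(\theta)$ within a factor of 2. No efficient algorithm achieves a smaller constant unless $\mathrm P=\mathrm{NP}$.

**Theorem 12.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $L(\theta)$ within a factor of $2-\varepsilon$, given a rational weight vector $\theta$ written in binary.*

*Proof.* We reduce from Subset Sum, with positive integers $b_1,\dots,b_q$ and a positive target $T$. Define

$$f_i=5^qb_i+5^{i-1},\qquad f_i'=5^{i-1},\qquad f_0=5^qT+\sum_{i=1}^q5^{i-1}.$$

Suppose that $f_0=\sum_i(\epsilon_if_i+\epsilon'_if'_i)$ with coefficients in $\{-1,0,1\}$. Reducing modulo successive powers of 5 gives $\epsilon_i+\epsilon'_i=1$ for every $i$. So $\epsilon_i\in\{0,1\}$ and $\sum_i\epsilon_ib_i=T$. Conversely, a solution of the instance gives such a representation of $f_0$.

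Let $N=2q+1$, $r=\lceil5N/\varepsilon\rceil$ and $M=2r+4$. Before normalization, $\theta$ consists of $r$ *light* weights equal to 2 and of the $N$ *heavy* weights $Mf_i$, $Mf'_i$ and $Mf_0+1$.

If the instance has a solution, a walk can reach position 1 with heavy steps alone. It can then take the pair $-2,+2$ a total of $r$ times. So $L(\theta)\ge2r+1$.

Suppose that it has none. Every position has the form $2z+My+\epsilon_0$. Here $|z|\le r$, $\epsilon_0\in\{-1,0,1\}$, and $y$ is $\epsilon_0f_0$ plus a $\{-1,0,1\}$-combination of the $f_i$ and $f'_i$. A position equal to $\pm1$ would need $\epsilon_0\ne0$ by parity, and $y=0$ because $M>2r+2$. That would give a solution.

So no light step leads from a position to one of the opposite sign. Between consecutive terms of a zigzag there is therefore a heavy step or at least two light steps. There are $2N$ heavy steps and $2r$ light ones, so $L(\theta)\le r+2N+1$.

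By the choice of $r$, the ratio $(2r+1)/(r+2N+1)$ exceeds $2-\varepsilon$. □

## A Gaussian Location Mixtures

Theorems 7 and 8 concern moments only, so they apply outside topic models. The passage from moments to Gaussian samples below follows [15].

**Corollary 13.** *Let $\mu$ be a coin measure with weights in $\Theta$. Given $n$ independent samples from $\mu*N(0,1)$, the minimax transportation error for $\mu$ is $\Omega_{2K-1}(\Theta,n^{-1/2})$, up to factors that depend only on $K$.*

*Proof.* Let $X$ be a standard Gaussian with density $\varphi$, and let $\mathrm{He}_j(x)=E[(x+\mathrm iX)^j]$ be the $j$th Hermite polynomial. For $j\le2K-1$, the sample mean of $\mathrm{He}_j$ is an unbiased estimate of $M_j(\mu)$ with variance $O_K(1/n)$. Output a coin measure with weights in $\Theta$ whose moments are closest to these estimates, up to $n^{-1/2}$. Theorem 8 and (2) give the upper bound.

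For the lower bound, take $\mu,\nu$ from the proof of Theorem 7 with $\ell=2K-1$, before the atoms are separated. Every chain has length at most $\ell$, so by (9) *all* moments of $\mu$ and $\nu$ differ by at most $\delta$. The mixture densities are $f_\mu=\varphi\sum_jM_j(\mu)\,\mathrm{He}_j/j!$, and likewise $f_\nu$. Hence

$$|f_\mu(x)-f_\nu(x)|\le\delta\,\varphi(x)\,E\big[e^{|x|+|X|}\big].$$

Since $f_\nu(x)\ge\varphi(x)\,e^{-|x|-1/2}$, the $\chi^2$-divergence is $O(\delta^2)$. Take $\delta$ to be a small multiple of $n^{-1/2}$ and conclude as in Section 6.2. □
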